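# Spectrally Selective Strong Optimal Controls in the $P_1$ Model of a Grey Medium: One Cutoff Frequency and a Sharp Bound on the Gain in Energy Outflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state $P_1$ model of complex heat transfer in a grey medium is known to admit strong optimal controls. These are boundary coefficients that make the temperature and the radiation intensity largest (or smallest) at all points simultaneously. Here, the coefficient is allowed to depend on the frequency of radiation, between the same frequency-independent bounds. The domain is bounded and Lipschitz, and the wall temperature has extreme values $0<m<M$. It is proven that strong optimal controls still exist, are unique, and switch between the bounds at no more than one frequency at each wall point. They improve the optimal energy outflow through an uncontrolled part of the boundary by at most $C_*Q\ln(M/m)$. Here, $Q$ is the power passing through the domain under the best frequency-independent control, and $C_*\approx0.822$ is an explicit absolute constant. This constant is best possible for every pair $m<M$.

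**Keywords:** Complex heat transfer, diffusion approximation, strong optimal controls, selective surfaces, cutoff frequency, sharp estimate.

## 1 Introduction

At high temperatures, the thermal state of a medium can be changed considerably by coating the walls that surround it. In the $P_1$ (diffusion) approximation [2], the coating is described by a coefficient in the boundary condition for the radiation intensity.

The choice of this coefficient so as to maximize the energy outflow is studied in [3]. Chebotarev, Kovtanyuk, Botkin, and Hoffmann [1] showed that one control maximizes the temperature and the intensity at all points at once, and that another minimizes them. These *strong optimal controls* are determined uniquely outside the set where the intensity equals the wall emission. A time-dependent counterpart is given in [4]. In these works, both the medium and the wall are grey, i.e. their properties do not depend on the frequency. Frequency-dependent models have also been analyzed, see e.g. [5] for solvability and [6] for a tracking problem in glass cooling.

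A designer can seldom choose the medium, but need not choose a grey coating. For a single surface under prescribed irradiation, the ideal spectral emissivity is well known: it is found by comparing the incident spectrum with the Planck spectrum of the surface [7]. This leads to cutoff designs for solar absorbers (see [8] for a recent example) and to multi-band designs for radiative coolers [9]. In an enclosure, however, the incident spectrum is itself unknown. It depends on the coating of the whole boundary and on the temperature of the medium.

The current work addresses the following question. *Does the strong optimal control of [1] remain optimal when the wall may be spectrally selective? If not, what replaces it, and how much can be gained?*

The medium is kept grey, and the bounds on the control are kept independent of the frequency. The wall temperature is non-constant and bounded away from zero. Section 4 extends the existence theory of [1] to this setting by the monotone method of [1, 10]. The main results follow.

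- The strong optimal controls are unique and have at most one cutoff frequency at each point of the wall (Theorem 5). Under a mild condition on the data, no grey control is strong optimal (Corollary 1).
- The gain in energy outflow over the best grey control is at most $C_*Q\ln(M/m)$, whatever the geometry, the flow, and the coefficients (Theorem 6 and Corollary 2).
- The constant $C_*$ cannot be decreased (Theorem 7).

Several classical ideas enter the proofs. It is familiar in astrophysics that the brightness temperature of a fixed mixture of black bodies grows with the frequency (see [11] and the references there). This is an instance of the comparison of means by relative convexity [12, Ch. III]. In the present problem the mixture changes with the frequency, and optimality is what preserves the monotonicity. The estimate of the gain combines the $L^1$ technique of [13] with an entropy identity, and it was suggested by the Lewy–Stampacchia inequality for obstacle problems [14].

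## 2 Problem setting

Let $\Omega\subset\mathbb R^3$ be a bounded domain with boundary $\Gamma$ and outward normal $\mathbf n$. Let $\nu>0$ be the normalized frequency. The spectral form of the model of [1] reads

$$-a\Delta\theta+\mathbf v\cdot\nabla\theta+b\kappa(\theta^4-\Phi)=0,\qquad \Phi=\int_0^\infty\varphi_\nu\,d\nu,\tag{1}$$

$$-\alpha\Delta\varphi_\nu+\kappa(\varphi_\nu-B_\nu(\theta))=0,\tag{2}$$

$$a\partial_n\theta+\beta(\theta-\theta_b)=0,\qquad \alpha\partial_n\varphi_\nu+u_\nu(\varphi_\nu-B_\nu(\theta_b))=0\quad\text{on }\Gamma.\tag{3}$$

Here, $\theta$ is the temperature, $\varphi_\nu$ the spectral intensity, $\Phi$ the total intensity, $\mathbf v$ the velocity, and $\theta_b$ the wall temperature. The numbers $a,b,\alpha$ and the absorption coefficient $\kappa$ are positive constants. The Planck function is normalized as follows:

$$B_\nu(t)=\frac{15}{\pi^4}\,\frac{\nu^3}{e^{\nu/t}-1},\qquad \int_0^\infty B_\nu(t)\,d\nu=t^4.\tag{4}$$

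The control is the function $u_\nu(x)\in[u_1(x),u_2(x)]$. The symbols $u_1,u_2$ always denote these given bounds. Large values of the control describe an emitting wall, and small values a reflecting one.

A control is called *grey* if it does not depend on $\nu$. In this case, integration over $\nu$ shows that $\{\theta,\Phi\}$ solves exactly the system of [1]. Thus, the medium is the same as in [1], and only the set of controls is enlarged.

## 3 Problem formalization

Let $\Omega$ be a bounded, connected Lipschitz domain, and $V=H^1(\Omega)$. The following conditions are assumed throughout:

(i) $\mathbf v\in H^1(\Omega)^3$, $\operatorname{div}\mathbf v=0$;

(ii) $\beta,u_1,u_2,\theta_b\in L^\infty(\Gamma)$, the functions $\beta$ and $u_1$ have positive lower bounds, $u_1\le u_2$, and
$$0<m:=\operatorname{ess\,inf}\theta_b<M:=\operatorname{ess\,sup}\theta_b;$$

(iii) $\beta+\mathbf v\cdot\mathbf n\ge0$ on $\Gamma$.

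Write $(f,w)=\int_\Omega fw\,dx$, $\langle f,w\rangle=\int_\Gamma fw\,d\Gamma$, $\|f\|^2=(f,f)$, and $f^\pm=\max(\pm f,0)$. Put

$$\mathcal A(\theta,w)=a(\nabla\theta,\nabla w)+(\mathbf v\cdot\nabla\theta,w)+\langle\beta\theta,w\rangle,\qquad \mathcal E(\varphi,w)=\alpha(\nabla\varphi,\nabla w)+\kappa(\varphi,w).$$

Both forms are coercive on $V$, since (i) and (iii) give $\mathcal A(w,w)\ge a\|\nabla w\|^2+\frac12\langle\beta w,w\rangle$.

Let $U_{sp}$ be the set of measurable functions $u_\nu(x)$ on $\Gamma\times(0,\infty)$ lying between $u_1$ and $u_2$. Let $U_{gr}\subset U_{sp}$ consist of the grey controls. Define

$$H_+(x,r)=\max\{u_1(x)r,\,u_2(x)r\},\qquad H_-(x,r)=\min\{u_1(x)r,\,u_2(x)r\}.$$

A *wall law* $h_\nu(x,r)$ is either $H_+$, or $H_-$, or $u_\nu(x)r$ with $u\in U_{sp}$. The argument $x$ will be omitted. Every wall law satisfies

$$h_\nu(0)=0,\qquad h_\nu(r)-h_\nu(r')=c\,(r-r')\quad\text{with some }c\in[u_1,u_2].\tag{5}$$

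**Definition 1.** A solution for the law $h$ is a pair $\theta\in V$, $\varphi\in L^1(0,\infty;V)$ such that $m\le\theta\le M$ and, for all $w\in V$ and a.e. $\nu$,

$$\mathcal A(\theta,w)+b\kappa(|\theta|\theta^3-\Phi,w)=\langle\beta\theta_b,w\rangle,\tag{6}$$

$$\mathcal E(\varphi_\nu,w)=\kappa(B_\nu(\theta),w)+\langle h_\nu(B_\nu(\theta_b)-\varphi_\nu),w\rangle.\tag{7}$$

The solution for the law $u_\nu r$ is called the state of the control $u$.

**Definition 2.** A control $\hat u\in U_{sp}$ is strong maximizing if its state satisfies $\hat\theta\ge\theta$ and $\hat\varphi_\nu\ge\varphi_\nu$ a.e., for the state $\{\theta,\varphi\}$ of every $u\in U_{sp}$. It is strong minimizing if the opposite inequalities hold.

Such controls are optimal for all monotone functionals of $\{\theta,\Phi\}$. A principal example in [1] is the energy outflow through a part $\Gamma_1\subset\Gamma$ on which $u_1=u_2=\gamma$:

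$$J=\int_{\Gamma_1}\big(\beta(\theta-\theta_b)+\theta\,\mathbf v\cdot\mathbf n+b\gamma(\Phi-\theta_b^4)\big)\,d\Gamma.\tag{8}$$

The following regularity result will be used.

**Theorem 1** (see [15, Proposition 3.6]). *Let $c_0,f\in L^\infty(\Omega)$ and $f_b\in L^\infty(\Gamma)$. If $y\in V$ satisfies $\alpha(\nabla y,\nabla w)+(c_0y,w)=(f,w)+\langle f_b,w\rangle$ for all $w\in V$, then $y$ is Hölder continuous on $\overline\Omega$.*

## 4 Conditions of optimality

The first lemma is a standard form of the maximum principle. A proof is included because positivity up to a Lipschitz boundary is needed.

**Lemma 1.** *Let $0\le c\in L^\infty(\Gamma)$ and $z\in V$. Assume that $\mathcal E(z,w)+\langle cz,w\rangle\ge0$ for all bounded non-negative $w\in V$. Then either $z=0$ or $\operatorname{ess\,inf}z>0$.*

*Proof.* By truncation, all non-negative $w\in V$ are admissible, and $w=z^-$ gives $z\ge0$. If $z\ne0$, the set $E=\{z\ge\delta\}$ has positive measure for some $\delta>0$. Put $y=-\ln(z+\varepsilon)$ with $\varepsilon>0$. Testing with $w/(z+\varepsilon)$ and using $y\le-\ln\delta$ on $E$ yields

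$$\alpha(\nabla y,\nabla w)+(1_Ey,w)\le(\kappa-1_E\ln\delta,w)+\langle c,w\rangle$$

for bounded $w\ge0$. The form on the left is coercive, so the corresponding equation has a solution $y_0$. It does not depend on $\varepsilon$ and is bounded by Theorem 1. The choice $w=(y-y_0)^+$ gives $y\le y_0$. Letting $\varepsilon\to0$ gives $z\ge\exp(-\max y_0)$. ∎

Fix a wall law. Following [1, 10], introduce two operators. For measurable $\theta$ with values in $[m,M]$, let $F_1^\nu(\theta)$ be the solution $\varphi_\nu$ of (7). For $\Phi$ with values in $[m^4,M^4]$, let $F_2(\Phi)$ be the solution $\theta$ of (6). Both equations are uniquely solvable, since their operators are continuous and strongly monotone on $V$. The following properties hold.

1. $F_1^\nu(\theta)$ is non-decreasing in $\theta$ and in the wall law, and $B_\nu(m)\le F_1^\nu(\theta)\le B_\nu(M)$. This follows from (5) and Lemma 1.
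2. $F_2$ is non-decreasing, and $m\le F_2(\Phi)\le M$. This follows by testing with positive parts of differences.
3. By coercivity, $F_2$ is Lipschitz from $L^2(\Omega)$ to $V$, and
$$\|F_1^\nu(\theta)\|_V\le CB_\nu(M),\qquad \|F_1^\nu(\theta)-F_1^\nu(\theta')\|_V\le C\|B_\nu(\theta)-B_\nu(\theta')\|.$$
Likewise, $F_1^\nu(\theta)$ depends continuously on $\nu$ and on $u_\nu\in L^2(\Gamma)$, so it is measurable in $\nu$.

Notice also that any two pairs $\{\theta,\Phi\}$ and $\{\theta',\Phi'\}$ satisfying (6), with $\theta,\theta'\ge0$, obey the balance

$$\langle\beta+\mathbf v\cdot\mathbf n,\theta-\theta'\rangle=b\kappa\big(\Phi-\Phi'-\theta^4+\theta'^4,\,1\big).\tag{9}$$

**Theorem 2.** *For every wall law there is exactly one solution. It is non-decreasing with respect to the wall law.*

*Proof.* Solutions correspond to fixed points of $T\theta=F_2\big(\int_0^\infty F_1^\nu(\theta)\,d\nu\big)$. This operator preserves order and maps the set $\{m\le\theta\le M\}$ into itself. By property 3 and dominated convergence, it takes a.e. convergent sequences to sequences convergent in $V$. Therefore, $T^k(M)$ decreases to the greatest fixed point $\theta$, and $T^k(m)$ increases to the least fixed point $\theta'$.

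By (5), the function $z_\nu=F_1^\nu(\theta)-F_1^\nu(\theta')\ge0$ satisfies

$$\mathcal E(z_\nu,w)+\langle c_\nu z_\nu,w\rangle=\kappa(B_\nu(\theta)-B_\nu(\theta'),w),\qquad u_1\le c_\nu\le u_2.\tag{10}$$

Take $w=1$, integrate over $\nu$, and use (9) to obtain

$$\langle\beta+\mathbf v\cdot\mathbf n,\theta-\theta'\rangle+b\int_0^\infty\langle u_1,z_\nu\rangle\,d\nu\le0.$$

Hence $z_\nu\in H_0^1(\Omega)$ for a.e. $\nu$. For $w=\exp(x_1\sqrt{\kappa/\alpha})$, the left-hand side of (10) then vanishes. This forces $\theta=\theta'$. Finally, a larger wall law gives larger iterates $T^k(M)$, and hence a larger solution. ∎

From now on, $H=H_+$ in the case of maximization and $H=H_-$ in the case of minimization. The solution for the law $H$ is denoted by $\{\hat\theta,\hat\varphi\}$, where $\hat\varphi_\nu=F_1^\nu(\hat\theta)$ for every $\nu>0$. Put $r_\nu=B_\nu(\theta_b)-\hat\varphi_\nu$ on $\Gamma$.

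**Theorem 3.** *A control $u\in U_{sp}$ is strong optimal if and only if*

$$u_\nu r_\nu=H(r_\nu)\quad\text{a.e. on }\Gamma\times(0,\infty).\tag{11}$$

*Such controls exist, and their state is $\{\hat\theta,\hat\varphi\}$. For every other control, $\operatorname{ess\,inf}_\Omega|\hat\Phi-\Phi|>0$.*

*Proof.* Consider maximization, the other case being symmetric. Since $u_\nu r\le H_+(r)$, Theorem 2 shows that $\{\hat\theta,\hat\varphi\}$ dominates all states. It is the state of any control satisfying (11), and one such control equals $u_2$ where $r_\nu>0$ and $u_1$ elsewhere.

For an arbitrary control, $z_\nu=\hat\varphi_\nu-\varphi_\nu$ satisfies

$$\mathcal E(z_\nu,w)+\langle u_\nu z_\nu,w\rangle=\kappa(B_\nu(\hat\theta)-B_\nu(\theta),w)+\langle H_+(r_\nu)-u_\nu r_\nu,w\rangle.$$

Both terms on the right are non-negative for $w\ge0$. If (11) fails, the last one is non-zero for a set of frequencies of positive measure. By Lemma 1, there is $\delta>0$ such that $z_\nu\ge\delta$ in $\Omega$ for a set of frequencies of positive measure. Integration over $\nu$ completes the proof. ∎

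## 5 Structure of the optimal control

The next lemma is the main tool. It relies on the fact that an optimal coefficient depends only on a sign, and therefore survives any increasing change of the unknown. For $g\in C^2$, denote

$$D_g(r,s)=g(r)-g(s)-g'(s)(r-s)=\int_s^r(r-t)g''(t)\,dt.$$

**Lemma 2.** *Let $y\in V$, $f$, and $f_b$ take values in a compact interval $I$, and let*

$$\mathcal E(y,w)=\kappa(f,w)+\langle H(f_b-y),w\rangle\quad\forall w\in V.$$

*Choose $u\in U_{gr}$ with $H(f_b-y)=u(f_b-y)$. If $g\in C^2(I)$ and $g'>0$, then, for all bounded $w\in V$,*

$$\mathcal E(g(y),w)=\kappa(g(f),w)+\langle H(g(f_b)-g(y)),w\rangle-R_g(w),$$

*where*

$$R_g(w)=\alpha(g''(y)|\nabla y|^2,w)+\kappa(D_g(f,y),w)+\langle uD_g(f_b,y),w\rangle.$$

*Proof.* Use the test function $g'(y)w$. Substitute $g'(y)(f-y)=g(f)-g(y)-D_g(f,y)$, and do the same on $\Gamma$. The differences $g(f_b)-g(y)$ and $f_b-y$ have the same sign, so $u(g(f_b)-g(y))=H(g(f_b)-g(y))$. ∎

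The required properties of the Planck function are expressed through

$$P(\xi)=\frac{15}{16\pi^4}\,\frac{\xi^5}{\sinh^2(\xi/2)},\qquad \lambda(\xi)=\frac{\xi P'(\xi)}{P(\xi)}=5-\xi\coth\frac\xi2.$$

The function $\lambda$ decreases strictly from $3$ to $-\infty$. Let $\xi_*\approx4.928$ be its zero. Then $P$ increases on $(0,\xi_*)$, decreases on $(\xi_*,\infty)$, and vanishes at $0$ and $\infty$. Define

$$C_*=P(\xi_*)=\frac{15}{16\pi^4}\,\xi_*^3(25-\xi_*^2)\approx0.822.\tag{12}$$

**Lemma 3.** *(a) If $\nu<\mu$, then $g=B_\mu\circ B_\nu^{-1}$ satisfies $g'>0$ and $g''>0$.*

*(b) Let $\psi_\nu(s)=B_\nu(s^{1/4})$. Then $\psi_\nu'>0$, the inequality $\psi_\nu''(s)<0$ holds exactly when $\nu<\xi_*s^{1/4}$, and*

$$\int_0^\infty(\psi_\nu''(s))^+d\nu=\int_0^\infty(\psi_\nu''(s))^-d\nu=\frac{C_*}{4s}.\tag{13}$$

*Proof.* Differentiation of (4) gives $B_\nu'(t)=4t^3P(\nu/t)/\nu$. Hence $g'(B_\nu(t))=\nu P(\mu/t)/(\mu P(\nu/t))>0$. The logarithmic derivative of this expression in $t$ equals $(\lambda(\nu/t)-\lambda(\mu/t))/t>0$, which proves (a).

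For $s=t^4$, one has $\psi_\nu'(s)=P(\nu/t)/\nu$ and $\psi_\nu''(s)=-P'(\nu/t)/(4t^5)$. Since $\int_0^\infty(P')^\pm d\xi=C_*$, statement (b) follows. ∎

Introduce the brightness temperature $\tau_\nu=B_\nu^{-1}(\hat\varphi_\nu)\in[m,M]$ of the optimal radiation field.

**Theorem 4.** *The function $\tau_\nu(x)$ is continuous on $(0,\infty)\times\overline\Omega$. It is strictly increasing in $\nu$ for every $x\in\overline\Omega$, and it tends to $M$ uniformly as $\nu\to\infty$.*

*Proof.* Each $\hat\varphi_\nu$ is continuous on $\overline\Omega$ by Theorem 1. Let $\delta=\max_{[m,M]}|B_\mu-B_\nu|$. The function $\hat\varphi_\nu+\delta$ solves (7) with $B_\nu$ replaced by $B_\nu+\delta\ge B_\mu$. Thus, (5) and Lemma 1 give $\hat\varphi_\mu\le\hat\varphi_\nu+\delta$. Interchanging $\mu$ and $\nu$ proves the joint continuity.

Let $\nu<\mu$. Apply Lemma 2 with $y=\hat\varphi_\nu$ and $g=B_\mu\circ B_\nu^{-1}$, and subtract the result from the equation for $\hat\varphi_\mu$. By (5), the function $z=\hat\varphi_\mu-g(\hat\varphi_\nu)=B_\mu(\tau_\mu)-B_\mu(\tau_\nu)$ satisfies

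$$\mathcal E(z,w)+\langle cz,w\rangle=R_g(w),\qquad u_1\le c\le u_2.$$

By Lemma 3(a), $R_g(w)\ge0$ for $w\ge0$. If $R_g(1)=0$, then $\hat\varphi_\nu$ is constant and equals $B_\nu(\theta_b)$ a.e. on $\Gamma$, which contradicts $m<M$. Hence $z\neq0$, and Lemma 1 gives $\tau_\mu>\tau_\nu$ on $\overline\Omega$.

Finally, let $0<t'<t<M$. Define $p\in V$ by

$$\mathcal E(p,w)+\langle u_2p,w\rangle=\langle u_11_{\{\theta_b>t\}},w\rangle\quad\forall w\in V.$$

By Lemma 1, $p\ge p_0$ for a constant $p_0>0$. Since $H(r_\nu)\ge u_1B_\nu(\theta_b)-u_2\hat\varphi_\nu$, the same lemma gives $\hat\varphi_\nu\ge B_\nu(t)p\ge p_0B_\nu(t)$. The last quantity exceeds $B_\nu(t')$ for large $\nu$, and then $\tau_\nu>t'$ on $\overline\Omega$. ∎

**Theorem 5.** *The strong maximizing control $u^{\max}$ and the strong minimizing control $u^{\min}$ in $U_{sp}$ are unique up to null sets. There are measurable functions $\nu_+,\nu_-:\Gamma\to[0,\infty]$ such that*

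$$u^{\max}_\nu(x)=\begin{cases}u_2(x),&\nu<\nu_+(x),\\ u_1(x),&\nu>\nu_+(x),\end{cases}\qquad u^{\min}_\nu(x)=\begin{cases}u_1(x),&\nu<\nu_-(x),\\ u_2(x),&\nu>\nu_-(x).\end{cases}$$

*These functions are finite exactly where $\theta_b<M$, and they tend to infinity as $\theta_b(x)\to M$. As maps into $[0,\infty]$, they are continuous wherever $\theta_b$ is continuous.*

*Proof.* Fix a representative of $\theta_b$ with values in $[m,M]$. For $H=H_\pm$, put

$$\nu_\pm(x)=\sup\{\nu>0:\tau_\nu(x)<\theta_b(x)\},\qquad\sup\emptyset=0.$$

By Theorem 4, for every $\nu>0$,

$$\{\nu_\pm>\nu\}=\{\tau_\nu<\theta_b\},\qquad\{\nu_\pm<\nu\}=\{\tau_\nu>\theta_b\}.\tag{14}$$

Thus, $r_\nu(x)$ is positive below the cutoff and negative above it. Condition (11) therefore determines the control outside the graph of $\nu_\pm$, which is a null set, and gives the stated formulas.

Measurability and continuity follow from (14). Strict monotonicity implies $\max_{\overline\Omega}\tau_\nu<M$ for each $\nu$. Together with (14) and $\tau_\nu\to M$, this gives the remaining assertions. ∎

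**Corollary 1.** *Assume that the set $\{u_1<u_2,\ M-\varepsilon<\theta_b<M\}$ has positive surface measure for every $\varepsilon>0$. Then no control that is independent of $\nu$ above some fixed frequency is strong optimal in $U_{sp}$. In particular, the strong optimal controls of [1] are not, and their total intensity can be improved by a positive constant throughout $\Omega$.*

*Proof.* For every $\nu_0$, Theorem 5 gives a set of positive measure on which $u_1<u_2$ and $\nu_0<\nu_\pm<\infty$. It remains to use uniqueness and the last assertion of Theorem 3. ∎

The assumption holds if $\Gamma$ is connected, $\theta_b$ is continuous, and $u_1<u_2$ a.e. It also holds for the wall temperature and the control bounds of the channel in [1, Sect. 6].

## 6 Estimate of the gain over grey controls

The proof of Theorem 2 applies without change to the grey system, which has a single radiation equation with $t^4$ in place of $B_\nu(t)$. Let $\{\bar\theta,\bar\Phi\}$ be its solution for the law $H$. This pair satisfies (6), the bounds $m\le\bar\theta\le M$ and $m^4\le\bar\Phi\le M^4$, and

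$$\mathcal E(\bar\Phi,w)=\kappa(\bar\theta^4,w)+\langle H(\theta_b^4-\bar\Phi),w\rangle\quad\forall w\in V.\tag{15}$$

Choose $\bar u\in U_{gr}$ with $H(\theta_b^4-\bar\Phi)=\bar u(\theta_b^4-\bar\Phi)$. This is the strong optimal control of [1]. By uniqueness for the grey system, its state in the sense of Definition 1 has temperature $\bar\theta$ and total intensity $\bar\Phi$. Define

$$q=\beta(\theta_b-\bar\theta)+b\bar u(\theta_b^4-\bar\Phi),\qquad Q=\int_\Gamma\big(q^++(\mathbf v\cdot\mathbf n)^-(\bar\theta-m)\big)\,d\Gamma.$$

The function $q$ is the heat flux supplied by the wall. The number $Q$ is the total power entering the domain under the control $\bar u$, with convected heat measured from the level $m$.

**Theorem 6.** *Under conditions (i)–(iii), for both maximization and minimization,*

$$\int_\Gamma\Big((\beta+\mathbf v\cdot\mathbf n)\,|\hat\theta-\bar\theta|+bu_1|\hat\Phi-\bar\Phi|\Big)\,d\Gamma\le C_*\,Q\ln\frac Mm.\tag{16}$$

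*Proof.* Denote the left-hand side by $G$. Consider maximization, so that $\hat\theta\ge\bar\theta$ and $\hat\Phi\ge\bar\Phi$.

*Step 1. Comparison with a black-body spectrum.* Put $z_\nu=\hat\varphi_\nu-\psi_\nu(\bar\Phi)$. By (4), $\int_0^\infty z_\nu\,d\nu=\hat\Phi-\bar\Phi$. Apply Lemma 2 to (15) with $g=\psi_\nu$. Subtracting the result from (7) gives

$$\mathcal E(z_\nu,w)+\langle c_\nu z_\nu,w\rangle=\kappa(B_\nu(\hat\theta)-B_\nu(\bar\theta),w)+R_{\psi_\nu}(w),\qquad u_1\le c_\nu\le u_2.$$

In this proof, $R_g$ is always formed with $y=\bar\Phi$, $f=\bar\theta^4$, $f_b=\theta_b^4$, and $u=\bar u$.

For $w\ge0$, the quantity $R_g(w)$ is a positive linear functional of $g''$. Therefore, if $g_\nu''=(\psi_\nu'')^+$ and $0\le w\le1$, then $R_{\psi_\nu}(w)\le R_{g_\nu}(1)$. Take $w=\min(z_\nu^+/\varepsilon,1)$, drop the non-negative gradient term, and let $\varepsilon\to0$:

$$\kappa(z_\nu^+,1)+\langle u_1,z_\nu^+\rangle\le\kappa(B_\nu(\hat\theta)-B_\nu(\bar\theta),1)+R_{g_\nu}(1).$$

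Replace $z_\nu^+$ by $z_\nu$, integrate over $\nu$, and multiply by $b$. The balance (9) then yields

$$G\le b\int_0^\infty R_{g_\nu}(1)\,d\nu.$$

*Step 2. Integration over the spectrum.* By (13) and Tonelli's theorem, the last integral equals $\frac14C_*R_L(1)$, where $L(s)=s\ln s$. Moreover,

$$D_L(r,s)\le D_L(r,s)+D_L(s,r)=(r-s)\ln(r/s).$$

Hence $G\le C_*\mathcal D$, where

$$\mathcal D=\frac b4\left[\alpha\int_\Omega\frac{|\nabla\bar\Phi|^2}{\bar\Phi}\,dx+\kappa\Big(\bar\theta^4-\bar\Phi,\ln\frac{\bar\theta^4}{\bar\Phi}\Big)+\Big\langle\bar u(\theta_b^4-\bar\Phi),\ln\frac{\theta_b^4}{\bar\Phi}\Big\rangle\right].$$

*Step 3. Entropy identity.* Put $\eta(t)=\int_m^t\ln(r/m)\,dr$. Test (6) with $\ln(\bar\theta/m)$ and (15) with $\frac b4\ln(\bar\Phi/m^4)$. By (i), the convective term equals $\langle\mathbf v\cdot\mathbf n,\eta(\bar\theta)\rangle$. Sum the two equations and add the boundary term of $\mathcal D$ to both sides:

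$$\mathcal D+a\int_\Omega\frac{|\nabla\bar\theta|^2}{\bar\theta}\,dx=\Big\langle\beta(\theta_b-\bar\theta),\ln\frac{\bar\theta}m\Big\rangle+b\Big\langle\bar u(\theta_b^4-\bar\Phi),\ln\frac{\theta_b}m\Big\rangle-\langle\mathbf v\cdot\mathbf n,\eta(\bar\theta)\rangle.$$

The first term on the right does not decrease if $\ln(\bar\theta/m)$ is replaced by $\ln(\theta_b/m)$. Also, $0\le\eta(\bar\theta)\le(\bar\theta-m)\ln(M/m)$. Consequently,

$$\mathcal D\le\Big\langle q,\ln\frac{\theta_b}m\Big\rangle+\langle(\mathbf v\cdot\mathbf n)^-,\eta(\bar\theta)\rangle\le Q\ln\frac Mm,$$

which proves (16).

For minimization, use $-z_\nu$ and $g_\nu''=(\psi_\nu'')^-$ in Step 1. By (13), Steps 2 and 3 are unchanged. ∎

Subtracting the values of (8) at the two optimal states gives the following statement.

**Corollary 2.** *For any part $\Gamma_1$ on which $u_1=u_2=\gamma$, the energy outflow satisfies*

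$$0\le\max_{U_{sp}}J-\max_{U_{gr}}J\le C_*Q\ln\frac Mm,\qquad 0\le\min_{U_{gr}}J-\min_{U_{sp}}J\le C_*Q\ln\frac Mm.$$

*In each case, $Q$ is computed for the corresponding optimal grey control.*

For example, if $M/m=2$, as in [1, Sect. 6], no selective coating gains more than $0.57\,Q$. Evaluating this bound requires only the grey solution.

## 7 An extremal example

**Theorem 7.** *Let $0<m<M$, $a,b,\alpha>0$, and $C<C_*$. For each of the two upper estimates in Corollary 2, there are a rectangular domain and data satisfying (i)–(iii), with $\mathbf v=0$ and $\kappa>0$, for which the estimate fails when $C_*$ is replaced by $C$. Hence the constant in (16) is also best possible.*

*Proof.* Consider maximization. Let $S=(0,1)^2$ and $\Omega=S\times(0,d)$. Let $\Gamma_2$ be the upper face, and $\Gamma_1=\Gamma\setminus\Gamma_2$. For $N>1$, set

$$u_1=u_2=\gamma=\alpha N\ \text{ on }\Gamma_1,\qquad u_1=\alpha,\quad u_2=\alpha N^2\ \text{ on }\Gamma_2,$$

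$$\sigma=\frac{M^4-m^4}{1+2/N},\qquad s(x)=m^4+\sigma\Big(x_1+\frac1N\Big),\qquad\theta_b^4=s+\frac1N\partial_ns.$$

Thus, $\theta_b=m$ at the end $x_1=0$, $\theta_b=M$ at the end $x_1=1$, and $\theta_b^4=s$ on the other faces. The harmonic function $s$ satisfies $\alpha\partial_ns+u(s-\theta_b^4)=0$ for every $u\in U_{gr}$.

Define a trial control on $\Gamma_2$ by

$$u_\nu=u_2\ \text{ if }\nu<\xi_*\theta_b,\qquad u_\nu=u_1\ \text{ otherwise}.\tag{17}$$

The limits $\kappa,\beta\to0$, $d\to0$, and $N\to\infty$ will be taken in this order.

*Step 1. The limit $\kappa,\beta\to0$.* Let $\varphi_\nu^0$ be the harmonic function satisfying the radiation boundary condition in (3) with the control (17). The form $\alpha(\nabla\cdot,\nabla\cdot)+\langle u_1\cdot,\cdot\rangle$ is coercive. Together with the pointwise bounds on the states, this gives

$$\|\bar\Phi-s\|_V\le K\kappa,\qquad\|\varphi_\nu-\varphi_\nu^0\|_V\le K\kappa B_\nu(M),$$

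with $K$ independent of $\kappa$, $\beta$, and $\nu$. The conductive boundary fluxes are bounded by $\beta M$. Therefore,

$$Q\to b\alpha\sigma d,\qquad J(\bar u)\to0,\qquad J(u)\to b\int_0^\infty j_\nu\,d\nu,$$

where, since $\varphi^0_\nu$ has zero total boundary flux,

$$j_\nu=\int_{\Gamma_1}\gamma(\varphi_\nu^0-B_\nu(\theta_b))\,d\Gamma=\int_{\Gamma_2}u_\nu(B_\nu(\theta_b)-\varphi_\nu^0)\,d\Gamma.$$

*Step 2. A formula for $j_\nu$.* Put $k_\nu=u_\nu/\alpha$ and $e_\nu=\varphi_\nu^0-\psi_\nu(s)$. Then

$$-\Delta e_\nu=\sigma^2\psi_\nu''(s),\qquad\partial_ne_\nu+k_\nu e_\nu=\rho_\nu:=ND_{\psi_\nu}(\theta_b^4,s).$$

Define $p_\nu\in V$ by

$$(\nabla p_\nu,\nabla w)+\langle k_\nu p_\nu,w\rangle=\int_{\Gamma_2}k_\nu w\,d\Gamma\quad\forall w\in V.\tag{18}$$

The maximum principle gives $0\le p_\nu\le1$. Taking $w=e_\nu$ gives

$$j_\nu/\alpha=-\sigma^2(\psi_\nu''(s),p_\nu)-\langle\rho_\nu,p_\nu\rangle.$$

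The function $\rho_\nu$ vanishes outside the two ends. Each end has area $d$, and $|\theta_b^4-s|=\sigma/N$ there. Hence (13) implies

$$\int_0^\infty|\langle\rho_\nu,p_\nu\rangle|\,d\nu\le\frac{C_*\sigma^2d}{2m^4N}.$$

*Step 3. The limit $d\to0$.* The choice $w=p_\nu$ in (18) gives $\|\nabla p_\nu\|\le N$. Therefore,

$$\|p_\nu(\cdot,x_3)-p_\nu(\cdot,0)\|_{L^2(S)}\le N\sqrt d,\qquad0\le x_3\le d.$$

Regard $k_\nu|_{\Gamma_2}$ as a function on $S$. It does not depend on $d$. Taking $w=\zeta(x_1,x_2)$ with $\zeta\in C_c^\infty(S)$ in (18) yields

$$\int_S\big((k_\nu+N)p_\nu(\cdot,0)-k_\nu\big)\zeta\,dx_1dx_2=O(\sqrt d).$$

Since $p_\nu$ is bounded, its average over $x_3$ converges weakly in $L^2(S)$ to $k_\nu/(k_\nu+N)$. By (17) and Lemma 3(b), this limit equals $N/(N+1)$ where $\psi_\nu''(s)<0$, and $1/(N+1)$ elsewhere.

The quantity $d^{-1}|(\psi_\nu''(s),p_\nu)|$ is bounded by $\int_0^1|\psi_\nu''(s)|\,dx_1$, which is integrable in $\nu$. Dominated convergence and (13) give

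$$-\frac\sigma d\int_0^\infty(\psi_\nu''(s),p_\nu)\,d\nu\ \longrightarrow\ \frac{N-1}{N+1}\,\frac{C_*}4\int_0^1\frac{\sigma\,dx_1}{s}.$$

Combining the three steps, one obtains

$$\liminf_{d\to0}\ \lim_{\kappa,\beta\to0}\frac{J(u)-J(\bar u)}Q\ge\frac{N-1}{N+1}\,\frac{C_*}4\ln\frac{M^4-\sigma/N}{m^4+\sigma/N}-\frac{C_*\sigma}{2m^4N}.$$

The right-hand side tends to $C_*\ln(M/m)$ as $N\to\infty$. This proves the assertion for maximization. For minimization, interchange $u_1$ and $u_2$ in (17), which changes the sign of the main term. ∎

The required $N$ depends only on $m$, $M$, and $C$. Choosing $\alpha\le1/(2N^2)$ afterwards keeps all controls within the physical range $u\le1/2$ of the Marshak boundary condition.

## 8 Conclusion

In the $P_1$ model of a grey medium, strong optimal controls persist when the wall may be spectrally selective. The additional variable simplifies their structure. The exceptional set in the uniqueness statement of [1] becomes a null set, and the optimal wall is described by one cutoff frequency per point. To heat the medium, the wall should emit below the cutoff and reflect above it. To cool the medium, it should do the opposite.

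The gain in energy outflow is at most $C_*Q\ln(M/m)$. This value is approached in a thin, nearly transparent channel by a coating that switches at the photon energy $\xi_*k_BT\approx4.93\,k_BT$, where $T$ is the local wall temperature.

Two restrictions should be noted. The estimate concerns boundary energy flows and is not a pointwise bound in $\Omega$. The cutoff theorem uses that $\alpha$, $\kappa$, $u_1$, and $u_2$ do not depend on the frequency, and nothing is claimed here for non-grey media. It would be interesting to relate the number of switchings in such media to their absorption spectra.
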